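# The exact range of valid small p-values for the EM-test in a heteroscedastic contaminated normal mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu, Li and Fu proposed an EM-test for the presence of non-null cases among $n$ independent $z$-scores, calibrated by a shifted mixture of chi-squared distributions. We determine how far into the tail this calibration is correct. We keep their penalty functions, fix the initial proportions and the number of iterations, and allow any variance penalty level with $1/n\le a_n=o(n^{1/2})$. The relative error of the $p$-value vanishes uniformly up to the threshold $x_n$ if and only if $x_n=o(\min\{n^{1/3},n/a_n^2\})$. Thus no such tuning reaches thresholds of order $n^{1/3}$. For $a_n=O(n^{1/4})$ and thresholds up to $n^{1/2-\eta}$, with any $\eta>0$, we find the asymptotic ratio of the true to the nominal $p$-value explicitly. It rises from 1 to a constant, which is 3.6 for the recommended initial proportions.

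**Keywords:** Contaminated normal model; EM-test; homogeneity test; moderate deviations; relative error.

## 1. Introduction

A large-scale study often reduces each gene, voxel or individual to a $z$-score, and the first question is whether any of the scores are non-null. The null scores may have a variance different from one [4], and the non-null scores may have yet another variance. Niu, Li and Fu [10] therefore considered the model
$$
(1-\alpha)f(\cdot\,;0,\sigma_1)+\alpha f(\cdot\,;\mu,\sigma_2), \tag{1}
$$
where $f(\cdot\,;\mu,\sigma)$ is the $N(\mu,\sigma^2)$ density. They constructed an EM-test of the hypothesis that (1) is a single centred normal distribution. After a constant shift, their statistic has the null limit $\frac12\chi_1^2+\frac12\chi_2^2$.

A limit in distribution justifies a fixed significance level. It does not justify a very small $p$-value, such as the $1.7\times10^{-10}$ reported in [10], or a Bonferroni correction over many such tests. These uses require the *ratio* of the true tail to the limiting tail to be close to one at thresholds that grow with $n$.

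The EM-test originates in [9] and [2], and its penalties are usually tuned by the computer experiments of [3]. The limit theorems in these papers, in [10], and in recent work on EM-tests [8] and singular likelihood ratio tests [5] concern fixed thresholds. The closest result on growing thresholds that we know is due to Wang, Chen and Xi [13], who use EM-tests to screen features and suggest thresholds between $n^{0.3}$ and $n^{0.35}$. They prove polynomial upper bounds on the null tail, under a strong identifiability condition that fails for normal components with unknown mean and variance. Tube formulas for mixtures [11] describe the tail of a limiting Gaussian field, after $n$ has been sent to infinity.

In this paper we obtain the exact asymptotic tail of the statistic of [10] at thresholds $x\le n^{1/2-\eta}$, provided that $a_n\sqrt{x/n}$ is bounded. Under the tuning conditions stated in the abstract, this gives a necessary and sufficient condition for the chi-squared calibration to have vanishing relative error. With the recommended tuning, the calibration is valid exactly on ranges where $\log(1/p)=o(n^{1/3})$. Past that point it is anti-conservative by a factor that depends on all the initial proportions, although the limiting distribution involves only the largest one.

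The proof changes measure to a mixture of alternatives, a device used by Woodroofe [15] and by Siegmund and Yakir [12]. We combine it with a Gaussian coupling of Bonis [1]; Wasserstein bounds were applied to moderate deviations by Fang and Koike [6]. The localization step is a simple version of the Hellinger argument of Wong and Shen [14].

Section 2 describes the test and states the results. Section 3 revisits the data example of [10]. All proofs are in the Appendix.

## 2. Main Results

### 2.1. EM-test

Let $l_n$ be the log-likelihood of $X_1,\dots,X_n$ under (1), and let $\hat\sigma_0^2=n^{-1}\sum X_i^2$. With the penalties recommended in [10], the modified log-likelihood is
$$
pl_n=l_n+\log\alpha+p_n(\sigma_1)+p_n(\sigma_2),\qquad
p_n(\sigma)=-a_n\Big(\frac{\hat\sigma_0^2}{\sigma^2}+\log\frac{\sigma^2}{\hat\sigma_0^2}\Big).
$$
The statistic is computed from initial proportions $\alpha_1,\dots,\alpha_J$ as follows.

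*Step 1.* For each $j$, let $\theta_j^{(1)}$ be a global maximizer of $pl_n$ subject to $\alpha=\alpha_j$.

*Step 2.* Obtain $\theta_j^{(2)},\dots,\theta_j^{(K)}$ by the updates
$$
\begin{aligned}
\alpha&\leftarrow\frac{1+\sum w_i}{n+1},&
\sigma_1^2&\leftarrow\frac{\sum(1-w_i)X_i^2+2a_n\hat\sigma_0^2}{\sum(1-w_i)+2a_n},\\
\mu&\leftarrow\frac{\sum w_iX_i}{\sum w_i},&
\sigma_2^2&\leftarrow\frac{\sum w_i(X_i-\mu)^2+2a_n\hat\sigma_0^2}{\sum w_i+2a_n}.
\end{aligned}\tag{2}
$$
Here $w_i$ is the current posterior probability that $X_i$ belongs to the second component. The last update may use the old or the new $\mu$. In either case $pl_n$ does not decrease.

*Step 3.* Set $EM_n^{(K)}=2\max_j\{pl_n(\theta_j^{(K)})-pl_n(1,0,\hat\sigma_0,\hat\sigma_0)\}$.

Write $\alpha_*=\max_j\alpha_j$ and
$$
S_n=EM_n^{(K)}-2\log\alpha_*,\qquad \bar G(x)=\tfrac12P(\chi_1^2>x)+\tfrac12P(\chi_2^2>x).
$$
The nominal $p$-value is $\bar G(S_n)$. The recommendation of [10] is $K=3$, the initial set $\{0.05,0.15,0.25\}$, and the bounded sequence $a_n=1.4+\exp(1.747-843.681/n)$.

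### 2.2. Asymptotic properties

Throughout, $P$ refers to a random sample from $N(0,\sigma^2)$, and we assume the following.

- **C1.** The integer $K\ge1$ and the distinct values $\alpha_1,\dots,\alpha_J\in(0,1)$ are fixed.
- **C2.** The level $a_n$ is non-random, $a_n\ge1/n$, and $a_n=o(n^{1/2})$.

For each $j$ define
$$
q_j=\frac{\alpha_j}{\alpha_*},\qquad \gamma_j=\sqrt{\frac{1-\alpha_j}{\alpha_j}},\qquad \kappa_j=\gamma_j-\gamma_j^{-1},\qquad c_j=\gamma_j^2+\gamma_j^{-2},
$$
$$
v_j(\phi)=\sqrt{\sin\phi}\,\Big(\gamma_j\cos\phi,\ \tfrac{\sqrt5}{3}\kappa_j\sin\phi\Big),\qquad 0\le\phi\le\pi .
$$
With $W\sim N(0,I_2)$, let
$$
R(t,\lambda)=\frac1\pi\int_0^\pi E\max_{j,\pm}\ q_j\exp\Big\{\pm t\langle v_j(\phi),W\rangle-\frac{t^2}2|v_j(\phi)|^2-\lambda c_j\sin\phi\Big\}\,d\phi . \tag{3}
$$
Expected maxima of this form are familiar from extreme value theory [7]. A threshold $x$ enters through
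$$
t=(6x^3/n)^{1/4},\qquad \lambda=a_n\sqrt{2x/(3n)} .
$$

**Theorem 2.1.** *Assume C1 and C2, and fix $\eta>0$ and $\lambda_0<\infty$. As $n\to\infty$,*
$$
P(S_n>x)=\bar G(x)\,R(t,\lambda)\,\{1+o(1)\}
$$
*uniformly over those $x\in[0,n^{1/2-\eta}]$ for which $\lambda\le\lambda_0$.*

For fixed $x$ this recovers the limit in [10]. For growing $x$ it supplies a corrected $p$-value, $\bar G(x)R(t,\lambda)$.

**Corollary 2.2.** *Assume C1, C2 and $a_n=O(n^{1/4})$. For each $\eta>0$, uniformly over $0\le x\le n^{1/2-\eta}$,*
$$
P(S_n>x)/\bar G(x)=R(t,0)+o(1).
$$
*The function $R(t,0)$ is continuous and nondecreasing, equals 1 at $t=0$, exceeds 1 for $t>0$, and tends to $2\sum_j\alpha_j/\alpha_*$ as $t\to\infty$.*

With the recommended tuning, the true tail is therefore asymptotically 3.6 times the nominal tail when $n^{1/3}\ll x\le n^{1/2-\eta}$. Adding initial values below $\alpha_*$ leaves the limiting distribution unchanged, but can make this factor as large as we please.

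The result has a geometric explanation. To first order, the fitted mixture departs from normality through its mean and its kurtosis. The kurtosis is proportional to $(\sigma_2^2-\sigma_1^2)^2$, so it does not record which variance is larger. The two signs and the $J$ initial values give $2J$ surfaces lying over the same half-plane. These surfaces differ in their third and sixth Hermite coefficients. At $\sqrt x$ standard errors from the null, they are of order $t$ standard errors apart. When $t$ is small, the data cannot separate them and they count once. When $t$ is large, each surface offers a separate chance of a false rejection.

### 2.3. Choice of the penalty functions

The factor $R$ decreases in $\lambda$, so one might hope to remove the inflation by choosing $a_n$ well. The next theorem shows that this is impossible, and gives the exact range of validity for every admissible $a_n$.

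**Theorem 2.3.** *Assume C1 and C2, and let $x_n\ge0$ be any sequence. Then*
$$
\sup_{0\le x\le x_n}\Big|\frac{P(S_n>x)}{\bar G(x)}-1\Big|\to0
\quad\text{if and only if}\quad
x_n=o\big(\min\{n^{1/3},\,n/a_n^2\}\big).
$$

The exponent $1/3$ also appears in Cramér's theorem for squared sums, but its cause here is different. Cramér's correction changes the exponential rate, whereas $R$ is bounded. Moreover, the barrier disappears when only one surface is kept.

**Proposition 2.4.** *Let $J=K=1$ and $1/n\le a_n=O(n^{1/4})$, and impose $\sigma_2\ge\sigma_1$ in Step 1. For each $\eta>0$, the resulting statistic satisfies $P(S_n>x)/\bar G(x)\to1$ uniformly over $0\le x\le n^{1/2-\eta}$.*

We do not determine the tail at thresholds of order $n^{1/2}$ or larger.

## 3. A Real-data Example

For the $n=2749$ police $z$-scores of [4], the value reported in [10] is $EM_n^{(3)}=41.042$. This corresponds to $x=43.8$, about three times $n^{1/3}$. The recommended formula gives $a_n=5.62$, so $t=3.7$ and $\lambda=0.58$. Neither is close to zero, and the agreement of the true and nominal tails cannot be inferred from the limiting distribution.

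The two effects act in opposite directions. Replacing the maximum in (3) by a sum gives
$$
R(t,\lambda)\le\frac2\pi\sum_jq_j\int_0^\pi e^{-\lambda c_j\sin\phi}\,d\phi .
$$
The right side is 3.6 at $\lambda=0$ and about 0.98 at $\lambda=0.58$. This suggests that the penalty offsets the inflation at this sample size, and it gives no reason to doubt the rejection in [10]. Since $x/\sqrt n=0.84$ is not small, the calculation is only indicative. We have not checked it by simulation.

## Appendix A. Proofs

We use five lemmas. Lemma A.1 localizes the iterates, and Lemma A.2 expands the density. Lemmas A.3 and A.4 transfer the tail probability to a five-dimensional Gaussian experiment, and Lemma A.5 evaluates it there.

By scale invariance we take the null density to be $f_0=f(\cdot\,;0,1)$. It suffices to prove Theorem 2.1 along an arbitrary sequence $x=x_n$ in the stated range, with $\eta\le1/10$. Put
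$$
u=x/2,\qquad r=\sqrt x,\qquad L=n^{\eta/10},\qquad \varepsilon=(r+L)/\sqrt n,\qquad \omega=\sqrt n\,\varepsilon^2 .
$$
Then
$$
\varepsilon\le\omega\le4n^{-\eta},\qquad \omega^{1/2}L^2\to0,\qquad L\varepsilon^{1/2}\to0,\qquad a_n\varepsilon\le CL .
$$
The letter $C$ denotes constants, every $o(1)$ is non-random, and $n$ is large.

We use the coordinates $\theta=(\alpha,m,s,d)$, where
$$
m=\alpha\mu,\qquad s=(1-\alpha)\sigma_1^2+\alpha\sigma_2^2-1,\qquad d=\sqrt{\alpha(1-\alpha)}\,(\sigma_2^2-\sigma_1^2).
$$
Let $\gamma=\sqrt{(1-\alpha)/\alpha}$ and $\kappa=\gamma-\gamma^{-1}$. Let $\xi$ equal $\gamma$ with probability $\alpha$ and $-1/\gamma$ otherwise. Its first three moments are $0,1,\kappa$, and the density $f_\theta$ in (1) is the average over $\xi$ of
$$
N\big(m(1+\gamma\xi),\ 1+s+d\xi\big). \tag{A.1}
$$
Write $g_\theta=\log(f_\theta/f_0)$ and $\ell(\theta)=\sum g_\theta(X_i)$. Set $U=\sqrt{n/2}\,(\hat\sigma_0^2-1)$. The log-likelihood ratio of the null fit is
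$$
\hat\ell_0=\tfrac n2(\hat\sigma_0^2-1-\log\hat\sigma_0^2)\ge0 .
$$
When $|\hat\sigma_0^2-1|\le1/2$, it equals $U^2/2+O(|U|^3/\sqrt n)$. For a constant $M\ge2$, define
$$
\Theta_j=\{|\alpha-\alpha_j|\le M\varepsilon^{1/2},\ \max(|m|,|s|,d^2)\le M\varepsilon\},\qquad \Theta=\bigcup_j\Theta_j .
$$
Let $H_k$ be the monic Hermite polynomials for $f_0$, and let $h_k=H_k/\sqrt{k!}$.

**Lemma A.1.** *If $M$ is large enough, there is an event $\mathcal E$ with $P(\mathcal E^c)=o(e^{-u})$ on which $|\hat\sigma_0^2-1|\le4\varepsilon$ and $\theta_j^{(k)}\in\Theta_j$ for all $j$ and all $k\le K$.*

*Proof.* The chi-squared bound gives $P(|\hat\sigma_0^2-1|>4\varepsilon)\le2e^{-2n\varepsilon^2}$. We work on the complementary event, where $\max|X_i|\le\sqrt{2n}$. The Step 1 maximizer is a fixed point of the updates of $\mu,\sigma_1,\sigma_2$ in (2). Hence, by C2, every iterate satisfies
$$
|\mu|\le\sqrt{2n},\qquad n^{-3}\le\sigma_1^2,\sigma_2^2\le8n. \tag{A.2}
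$$
The penalty $p_n$ is maximal at $\hat\sigma_0$ and the iterations do not decrease $pl_n$. Every iterate therefore also satisfies $\ell\ge\hat\ell_0+\log\alpha_j\ge\log\alpha_j$.

Choose $\delta>0$ with all $\alpha_j\in[2\delta,1-2\delta]$. On the box defined by (A.2) and $\alpha\in[\delta,1-\delta]$, the gradient of $\ell$ in the original parameters is at most $n^C$. So there is a non-random grid of at most $n^{C'}$ points such that each point of the box is within $n^{-2}$ of a grid point whose value of $\ell$ differs by at most 1.

Put $\Delta^2(\theta)=1-\int\sqrt{f_\theta f_0}$. Markov's inequality for $e^{\ell(\theta)/2}$ gives
$$
P\{\ell(\theta)\ge\log\delta-1\}\le Ce^{-n\Delta^2(\theta)}.
$$
Thus, outside an event of probability $Cn^{C'}e^{-n\varepsilon^2}$, every grid point with $\ell\ge\log\delta-1$ has $\Delta\le\varepsilon$. Both exceptional probabilities are $o(e^{-u})$, since $n\varepsilon^2\ge x+L^2$. Let $\mathcal E$ be the remaining event.

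If $\Delta\le\varepsilon$, then $|\mu|,\sigma_1,\sigma_2$ are bounded by a constant. Otherwise a component of weight at least $\delta$ would put half of its mass in a far tail of $f_0$. The Cauchy–Schwarz inequality now gives $|E_\theta H_k|\le C\Delta$ for $k=1,2,4$. By (A.1),
$$
E_\theta H_1=m,\qquad E_\theta H_2=s+m^2/\alpha,\qquad E_\theta H_4=3d^2+3s^2+O(m^2).
$$
Hence, on $\mathcal E$, every iterate with $\alpha\in[\delta,1-\delta]$ has $\max(|m|,|s|,d^2)\le M_0\varepsilon$ for a constant $M_0$.

At such an iterate, the log-ratio of the two component densities at $X_i$ is at most $C\varepsilon^{1/2}(1+X_i^2)$ in absolute value. The logistic function is Lipschitz, so the same bound holds for $|w_i-\alpha|$. By (2), the next update moves $\alpha$ by at most $C\varepsilon^{1/2}$. Induction on $k\le K$ completes the proof. ∎

Fix this $M$. Let $h=(h_1,h_2,h_3,h_4,h_6)$, and index all five-dimensional vectors by $1,2,3,4,6$. Define
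$$
\psi(\theta)=\sqrt n\,\Big(m,\ \frac s{\sqrt2},\ \frac{\sqrt6}2\gamma md,\ \frac{\sqrt6}4d^2,\ \frac{\sqrt5}4\kappa d^3\Big),
$$
and let $D(\theta_0,\theta)=E_{\theta_0}(g_{\theta_0}-g_\theta)$ be the Kullback–Leibler divergence.

**Lemma A.2.** *Uniformly over $\theta,\theta_0\in\Theta$,*
$$
g_\theta=n^{-1/2}\langle\psi(\theta),h\rangle+\delta_\theta,\qquad |\delta_\theta(y)|\le C\varepsilon^2(1+|y|)^C, \tag{A.3}
$$
$$
\sqrt{2nD(\theta_0,\theta)}=|\psi(\theta)-\psi(\theta_0)|+O(\omega). \tag{A.4}
$$

*Proof.* Apply the Taylor series
$$
\frac{f(\cdot\,;a,\sqrt{1+b})}{f_0}=\sum_{k,l\ge0}\frac{a^k(b/2)^l}{k!\,l!}H_{k+2l}
$$
to (A.1). Give $d$ weight one, and give $m$ and $s$ weight two. The terms of $f_\theta/f_0-1$ of weight at most three are
$$
mH_1+\frac s2H_2+\frac{\gamma md}2H_3+\frac{d^2}8H_4+\frac{\kappa d^3}{48}H_6=n^{-1/2}\langle\psi(\theta),h\rangle .
$$
There is no term of weight one, so $g_\theta$ has the same terms of weight at most three. Each parameter derivative of $g_\theta(y)$ is a polynomial in posterior probabilities and in derivatives of the component log-densities. It is therefore bounded by a polynomial in $|y|$, uniformly on $\Theta$. Taylor's theorem gives (A.3).

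Next, Taylor's formula for the exponential function gives
$$
2D(\theta_0,\theta)=\int(g_\theta-g_{\theta_0})^2\chi f_0,\qquad \chi=2\int_0^1(1-a)e^{(1-a)g_{\theta_0}+ag_\theta}\,da .
$$
We have $|g_\theta(y)|\le C\varepsilon(1+|y|)^C$ by (A.3), and $|g_\theta(y)|\le C\varepsilon^{1/2}(1+y^2)$ by (A.1). Consequently $g_\theta$, $f_\theta/f_0-1$ and $\sqrt\chi-1$ are all $O(\varepsilon)$ in $L^4(f_0)$. Thus
$$
\sqrt{2D(\theta_0,\theta)}=\|g_\theta-g_{\theta_0}\|_{L^2(f_0)}+O(\varepsilon^2).
$$
Now (A.3) and the orthonormality of $h$ give (A.4). ∎

Let $\tilde\psi(\theta)$ be the vector in the direction of $\psi(\theta)$ whose squared length is exactly $2nE_\theta g_\theta$. Both vectors vanish when $f_\theta=f_0$. By (A.4),
$$
|\tilde\psi(\theta)-\psi(\theta)|\le C\omega. \tag{A.5}
$$
This rescaling absorbs the cubic term of Cramér's series. For $T\in\mathbb R^5$, put
$$
\ell^G(\theta)=\tfrac12|T|^2-\tfrac12|T-\psi(\theta)|^2,\qquad \tilde\ell(\theta)=\tfrac12|T|^2-\tfrac12|T-\tilde\psi(\theta)|^2 .
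$$
Let $\mathcal N\subset\Theta$ be a grid of mesh $n^{-2}$ with at most $n^9$ points. On $\Theta$, the gradient of $\psi$ is $O(\sqrt n)$. The gradient of $\ell$ is $O(n)$ when $\hat\sigma_0^2\le2$.

**Lemma A.3.** *For each $\theta_0\in\Theta$, a random sample from $f_{\theta_0}$ and a vector $T\sim N(\tilde\psi(\theta_0),I_5)$ can be coupled so that, with probability at least $1-n^{-10}$,*
$$
|T-\tilde\psi(\theta_0)|\le L,\qquad |U-T_2|\le C\omega L,
$$
$$
|\ell(\theta)-\ell^G(\theta)|\le C\omega\{L+|T-\psi(\theta)|\}\quad\text{for all }\theta\in\Theta. \tag{A.6}
$$
*The constant does not depend on $\theta_0$.*

*Proof.* We use the following consequence of [1, Theorem 1]. Let $Y_i$ be i.i.d. in $\mathbb R^5$ with mean zero and identity covariance, and let $p\ge2$. The $p$-Wasserstein distance from $n^{-1/2}\sum Y_i$ to $N(0,I_5)$ is at most $Cn^{-1/2}$, where $C$ depends only on $p$ and on a bound for $E|Y_1|^{p+2}$.

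Write $\mathbb Gg=\sum\{g(X_i)-E_{\theta_0}g\}$. Under $f_{\theta_0}$, the vector $h(X_1)$ has covariance $I_5+O(\varepsilon)$ and uniformly bounded moments of each order. Standardize it and apply the quoted bound with a large fixed $p$. By Markov's inequality, there is a coupling with $Z\sim N(0,I_5)$ such that
$$
|Z|\le L,\qquad |n^{-1/2}\mathbb Gh-Z|\le C\varepsilon L
$$
with probability $1-o(n^{-10})$. Rosenthal's inequality and (A.3) give $E|\mathbb G\delta_\theta|^p\le C_p\omega^p$ for every $p\ge2$. By a union bound, $\max_{\mathcal N}|\mathbb G\delta_\theta|\le\omega L$ with probability $1-o(n^{-10})$.

Set $T=\tilde\psi(\theta_0)+Z$. Since $U=n^{-1/2}\sum h_2(X_i)$ and $\sqrt nE_{\theta_0}h_2=\psi_2(\theta_0)+O(\omega)$, we have $|U-T_2|\le C\omega L$. In particular, $\hat\sigma_0^2\le2$.

The definition of $\tilde\psi$ gives the exact identity
$$
\ell(\theta)=\tfrac12|\tilde\psi(\theta_0)|^2-nD(\theta_0,\theta)+\langle\psi(\theta),n^{-1/2}\mathbb Gh\rangle+\mathbb G\delta_\theta ,
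$$
while
$$
\ell^G(\theta)=\tfrac12|\tilde\psi(\theta_0)|^2-\tfrac12|\psi(\theta)-\tilde\psi(\theta_0)|^2+\langle\psi(\theta),Z\rangle .
$$
Subtract, and use (A.4), (A.5) and $|\psi|\le C\sqrt n\,\varepsilon$. This proves (A.6) on $\mathcal N$. The gradient bounds extend it to $\Theta$. ∎

Put $\beta_j=c_ja_n\sqrt{2/(3n)}$, so that $\beta_jr=\lambda c_j$. Define
$$
F(T)=\max_j\ \max_{\theta\in\Theta_j,\ \alpha=\alpha_j}\{\ell^G(\theta)+\log q_j-\beta_j\psi_4(\theta)\}-\tfrac12T_2^2 .
$$
The symbol $\mathbb P$ refers to $T\sim N(0,I_5)$.

**Lemma A.4.** *There is a sequence $\zeta_n\to0$ such that*
$$
\{1-o(1)\}\mathbb P(F>u+\zeta_n)-o(e^{-u})\le P(S_n>x)\le\{1+o(1)\}\mathbb P(F>u-\zeta_n)+o(e^{-u}).
$$

*Proof. The penalty.* Suppose $|\hat\sigma_0^2-1|\le4\varepsilon$ and $\theta\in\Theta_j$. Then
$$
\sigma_1^2/\hat\sigma_0^2-1=-d/\gamma_j+O(\varepsilon),\qquad \sigma_2^2/\hat\sigma_0^2-1=\gamma_jd+O(\varepsilon).
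$$
Also $y^{-1}+\log y-1=\frac12(y-1)^2+O(|y-1|^3)$ near 1, and $\frac12a_nc_jd^2=\beta_j\psi_4$. Hence
$$
pl_n(\theta)-pl_n(1,0,\hat\sigma_0,\hat\sigma_0)-\log\alpha_*=\ell(\theta)-\hat\ell_0+\log q_j-\beta_j\psi_4(\theta)+o(1). \tag{A.7}
$$
The error is $O(\varepsilon^{1/2}+a_n\varepsilon^{3/2})=O(L\varepsilon^{1/2})$. Note that $0\le\beta_j\psi_4\le CL$ on $\Theta$.

*Comparison under the coupling.* Define the averaged likelihood ratios
$$
Q=\frac1{|\mathcal N|}\sum_{\theta\in\mathcal N}e^{\ell(\theta)},\qquad \tilde Q=\frac1{|\mathcal N|}\sum_{\theta\in\mathcal N}e^{\tilde\ell(\theta)} .
$$
Fix $\theta_0\in\mathcal N$ and work on the event of Lemma A.3. By (A.5) and (A.6), the functions $\ell,\ell^G,\tilde\ell$ have three properties:

- they differ by $O(\omega L)$ where $|T-\psi(\theta)|\le3L$;
- they are at most $\frac12|T|^2-4L^2$ elsewhere;
- they are at least $\frac12|T|^2-L^2$ at $\theta_0$.

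Since $|\mathcal N|\le n^9$, it follows that
$$
Q=\tilde Q\{1+o(1)\}. \tag{A.8}
$$

For $\theta\in\Theta_j$, resetting $\alpha$ to $\alpha_j$ with $(m,s,d)$ fixed moves $\psi$ by $O(\sqrt n\,\varepsilon^{3/2}\varepsilon^{1/2})=O(\omega)$, and leaves $\psi_4$ unchanged. Applying this to $\theta_0$ shows that $F+\frac12T_2^2\ge\frac12|T|^2-2L^2$. The maximum defining $F$ is therefore attained where $|T-\psi|\le3L$.

Suppose also that $|U|\le2L$. Then $\hat\ell_0=\frac12T_2^2+o(1)$, and (A.7) applies. Evaluate (A.7) at the maximizer of $F$, and use the definition of Step 1 and the monotonicity of Step 2. For a suitable $\zeta_n\to0$, this gives
$$
S_n/2\ge F-\zeta_n. \tag{A.9}
$$
On $\mathcal E$, we may also evaluate (A.7) at each $\theta_j^{(K)}$. If $|T-\psi(\theta_j^{(K)})|>3L$, the value is below $F$. Otherwise we replace $\ell$ by $\ell^G$ and reset $\alpha$, at a cost of $O(\omega L)$. Hence
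$$
S_n/2\le F+\zeta_n\quad\text{on }\mathcal E. \tag{A.10}
$$

*Change of measure.* Let $\bar E$ denote expectation when $\theta_0$ is uniform on $\mathcal N$ and the pair (sample, $T$) is then drawn from the coupling. The sample has density $Q$ with respect to $P$, and $T$ has density $\tilde Q$ with respect to $\mathbb P$. For events $A$ of the sample and $A'$ of $T$, we therefore have
$$
P(A)=\bar E(1_A/Q),\qquad \mathbb P(A')=\bar E(1_{A'}/\tilde Q). \tag{A.11}
$$

*Upper bound.* On $\{S_n>x\}\cap\mathcal E$, equation (A.7) gives $\max_{\mathcal N}\ell\ge u+\hat\ell_0-1$. If $|U|>L$ as well, then $\hat\ell_0\ge L^2/4$. By Markov's inequality, this has probability at most $n^9e^{1-u-L^2/4}=o(e^{-u})$.

It remains to consider $A=\{S_n>x,\ |U|\le L\}\cap\mathcal E$. On $A$ we have $1/Q\le n^9e^{1-u}$, so failure of the coupling contributes at most $n^{-1}e^{1-u}$ to (A.11). When the coupling succeeds, (A.8) and (A.10) give
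$$
1_A/Q\le\{1+o(1)\}1\{F>u-\zeta_n\}/\tilde Q .
$$
Taking $\bar E$ proves the upper bound.

*Lower bound.* We have $\mathbb P(|T|^2>x+L^2)=o(e^{-u})$, so consider $A'=\{F>u+\zeta_n,\ |T|^2\le x+L^2\}$. On $A'$, the maximizer of $F$ has $\ell^G\ge u+T_2^2/2$. Hence $|T_2|\le L$, and $|T-\psi|\le L$ at that maximizer. By (A.5), the nearest point of $\mathcal N$ has $\tilde\ell\ge u-1$, so $1/\tilde Q\le n^9e^{1-u}$.

Failure of the coupling again contributes $o(e^{-u})$. When it succeeds, $|U|\le2L$, and (A.8) and (A.9) give
$$
1_{A'}/\tilde Q\le\{1+o(1)\}1\{S_n>x\}/Q .
$$
Taking $\bar E$ finishes the proof. ∎

**Lemma A.5.** *If $x\to\infty$ and $u'=u+o(1)$, then $\mathbb P(F>u')=\frac12e^{-u}\{R(t,\lambda)+o(1)\}$.*

*Proof.* Write $(T_1,T_4)=\rho(\cos\phi,\sin\phi)$ and $T'=(T_3,T_6)$. Then $\rho^2/2$ is standard exponential, $\phi$ is uniform, and $\rho,\phi,T'$ are independent.

For $\theta$ with $\alpha=\alpha_j$, put $z=(\psi_1,\psi_4)\in\mathbb R\times[0,\infty)$ and $b=(\psi_3,\psi_6)$. The definition of $\psi$ shows that $b=\pm b_j(z)$, with the sign of $d$, where
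$$
b_j(z)=(6/n)^{1/4}z_2^{1/2}\Big(\gamma_jz_1,\ \tfrac{\sqrt5}3\kappa_jz_2\Big).
$$
In particular, $b_j(r\cos\phi,r\sin\phi)=tv_j(\phi)$ for $\phi\in[0,\pi]$. Let $\tau=\{(r+L)\omega\}^{1/2}$, and note that $\tau(\tau+L)=o(r)$. For $z,z'$ in the half-plane with norms $O(r+L)$ and $|z-z'|\le3L$,
$$
|b_j(z)|\le C\tau,\qquad |b_j(z)-b_j(z')|\le C\omega^{1/2}L. \tag{A.12}
$$
The second bound uses $|z_2^{1/2}-z_2'^{1/2}|\le|z-z'|^{1/2}$.

The quantity maximized in $F$, including the term $-T_2^2/2$, is
$$
\log q_j-\tfrac12(T_2-\psi_2)^2+\Big\{z_1T_1+z_2(T_4-\beta_j)-\tfrac12|z|^2\Big\}+\Big\{\tfrac12|T'|^2-\tfrac12|T'-b|^2\Big\}. \tag{A.13}
$$
The first brace is maximal at $z^*=(T_1,(T_4-\beta_j)^+)$, where it equals $|z^*|^2/2$.

We may restrict attention to
$$
\mathcal T=\{|T|^2\le x+L^2,\ \rho^2\le x+r\},
$$
whose complement has probability $o(e^{-u})$. On $\mathcal T$, the choice $z=z^*$, $\psi_2=T_2$ belongs to $\Theta_j$ for either sign of $d$, because $M\ge2$. If $F>u-1$, its maximizer satisfies $|T-\psi|\le2L$.

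Suppose first that $T_4\le0$ and $F>u-1$. The maximizer has $|z-(T_1,0)|\le2L$. By (A.12), $|b|\le C\omega^{1/2}L$, and so $|T'|\le3L$. The second brace in (A.13) is then at most $o(1)$, and $F\le T_1^2/2+o(1)$. This case contributes at most $P(\chi_1^2>x-3)=o(e^{-u})$.

For $T_4>0$, define $F_1=\rho^2/2+V(\phi,T')$, where
$$
V(\phi,y)=\max_{j,\pm}\Big\{\log q_j-\lambda c_j\sin\phi\pm t\langle v_j(\phi),y\rangle-\tfrac12t^2|v_j(\phi)|^2\Big\}.
$$
Suppose that $F$ or $F_1$ exceeds $u-1$ on $\mathcal T$. Let $b$ be the vector attaining that maximum, with $b=\pm tv_j(\phi)$ in the case of $F_1$. The maximum is at most $\frac12|T|^2-\frac12|T'-b|^2$, so $|T'-b|\le2L$. It is also at most
$$
\rho^2/2+|b||T'|\le\rho^2/2+C\tau(\tau+L)=\rho^2/2+o(r).
$$
Hence $|\rho^2-x|\le r$ and $|\rho-r|\le1$. Since $\beta_j=\lambda c_j/r$, for every $j$,
$$
|z^*|^2/2=\rho^2/2-\lambda c_j\sin\phi+O(1/r).
$$

If $F>u-1$, its maximizer has $z$ within $3L$ of $r(\cos\phi,\sin\phi)$. By (A.12), replacing $b$ by $\pm tv_j(\phi)$ changes (A.13) by $O(\omega^{1/2}L^2)$. Thus $F\le F_1+o(1)$. If $F_1>u-1$, take its maximizing index and sign, and substitute $z=z^*$, $\psi_2=T_2$ in (A.13). The same estimate gives $F\ge F_1-o(1)$.

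It therefore suffices to compute, for any $u''=u+o(1)$,
$$
\mathbb P(F_1>u'',\,T_4>0)=\frac{e^{-u''}}{2\pi}\int_0^\pi E\min\{e^{u''},e^{V(\phi,W)}\}\,d\phi .
$$
Bound the maximum in $e^V$ by a sum, and shift the mean of $W$ in each term. Since $V(\phi,y)\le Ct|y|$, we obtain
$$
E(e^V;V>u'')\le2J\,P\{Ct(t+|W|)>u''\}.
$$
This tends to zero uniformly in $\phi$, because $t^2/x=\sqrt{6x/n}\to0$ and $x\to\infty$. The integral is thus $\pi R(t,\lambda)+o(1)$. ∎

We now prove the results of Section 2. Keeping in (3) only the index with $\alpha_j=\alpha_*$, whose vector we call $v_*$, gives
$$
R(t,0)\ge\frac2\pi\int_0^\pi\Phi(t|v_*(\phi)|)\,d\phi\ge1, \tag{A.14}
$$
where $\Phi$ is the standard normal distribution function. The last inequality is strict for $t>0$. Moreover, $R$ is continuous, $R(0,0)=1$, and
$$
e^{-C\lambda}R(t,0)\le R(t,\lambda)\le R(t,0)\le2\sum_jq_j. \tag{A.15}
$$

*Proof of Theorem 2.1.* By passing to subsequences, we may assume that $x$ tends to infinity or converges.

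In the first case, $\bar G(x)\sim e^{-u}/2$. By (A.14) and (A.15), $R(t,\lambda)$ is bounded away from zero. The claim follows from Lemmas A.4 and A.5.

In the second case, $t$, $\lambda$, $\beta_j$ and $\tau$ all tend to zero. By (A.12) and (A.13), $2F(T)\to T_1^2+(T_4^+)^2$ for each fixed $T$. The limit has the continuous survival function $\bar G$, and Lemma A.4 gives the claim. ∎

*Proof of Corollary 2.2.* Here $\lambda=O(n^{-\eta/2})$ uniformly, so the expansion follows from Theorem 2.1 and (A.15).

For fixed $\phi$, replace $tW$ by a planar Brownian motion at time $t^2$. Each term in the maximum in (3) is then a martingale, so the expected maximum is nondecreasing in $t$.

At $\lambda=0$, the expected maximum also equals $\int\max_{j,\pm}q_j\varphi_2(y\mp tv_j(\phi))\,dy$, where $\varphi_2$ is the $N(0,I_2)$ density. For $\phi\notin\{0,\pi/2,\pi\}$, the $2J$ vectors $\pm v_j(\phi)$ have distinct first coordinates. As $t\to\infty$, the densities separate and the integral tends to $2\sum q_j$. Bounded convergence gives the limit of $R(t,0)$. The remaining assertions follow from (A.14). ∎

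*Proof of Theorem 2.3.* Let $N_n=\min\{n^{1/3},n/a_n^2\}$. If $x_n=o(N_n)$, then $t$ and $\lambda$ tend to zero uniformly on $[0,x_n]$. Theorem 2.1 gives the convergence.

Otherwise, there is a subsequence on which $x_n\ge k_0N_n$ for some $k_0>0$, and on which $\min\{a_nn^{-1/3},1\}$ converges to some $A\in[0,1]$. Take $x=kN_n$ with $k\in(0,k_0)$ fixed. Then
$$
t\le(6k^3)^{1/4},\qquad \lambda\to A\sqrt{2k/3},
$$
and Theorem 2.1 applies.

If $A=0$, then $t=(6k^3)^{1/4}$ for large $n$. By (A.14), the ratio $P(S_n>x)/\bar G(x)$ tends to $R((6k^3)^{1/4},0)>1$.

If $A>0$, we use $c_j\ge2$ and the total variation bound $E|e^{\langle b,W\rangle-|b|^2/2}-1|\le|b|$. They give
$$
R(t,\lambda)\le(1+Ct)\,\frac1\pi\int_0^\pi e^{-2\lambda\sin\phi}\,d\phi .
$$
For small $k$, the upper limit of the ratio is therefore at most $(1+Ck^{3/4})(1-cAk^{1/2})$, where $c>0$ is a constant. This is less than 1 when $k$ is small enough.

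In both cases the uniform convergence fails. ∎

*Proof of Proposition 2.4.* The constrained maximizer also maximizes its own EM surrogate function under the constraint. Its mean is thus the weighted mean in (2). Its variances either equal the two updates in (2), or both equal a weighted average of those updates. Hence (A.2) holds. The null fit satisfies the constraint, so the proof of Lemma A.1 goes through.

Lemmas A.2–A.5 and the proof of Theorem 2.1 now apply with $\Theta$ and $\mathcal N$ restricted to $d\ge0$. Only the plus sign remains in (3), and the expectation there equals $e^{-\lambda c_1\sin\phi}$. Since $\lambda\to0$ uniformly over $0\le x\le n^{1/2-\eta}$, the ratio tends to 1 uniformly. ∎
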